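# Transition Laws that Preserve the Pure Equilibria of Potential Games: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A marketplace for distributed energy resources is often a potential game in each period, but the actions of one period also move the state of the next. We determine exactly which transition laws guarantee a deterministic stationary Nash equilibrium (NE) whenever the stage games are potential games. When the agents act simultaneously at every state, the guarantee holds for all discount factors if and only if the law is additive across agents and no policy can change the eigenvalues of the transition matrix. For general action sets, including all turn-based games, the condition is that a determinant factorizes across agents. The condition can be checked in polynomial time. It is also necessary and sufficient for better and best responses to converge for all such rewards, and it allows polynomial-time computation and efficient decentralized learning in games that need not be Markov potential games. For an arbitrary simultaneous-move law, we determine the best equilibrium error that deterministic policies can guarantee, up to factors polynomial in the numbers of states and agents.**

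## I. Introduction

Providers of demand response (DR) sell load reductions at a price that falls with the total reduction offered. A single period of this market is a Cournot game. With linear prices it has a potential function, so a pure equilibrium exists and selfish adjustment finds one [2]. Periods are linked, however. Load that is curtailed now may return later, and a provider who anticipates this is playing a Markov game.

Narasimha, Lee, Kalathil and Shakkottai [1] asked what verifiable structure allows equilibria of such games to be computed and learned. They proposed two sufficient conditions. One is that transitions ignore the actions. The other combines separable rewards with state independent transitions (SER-SIT). Both are meant to turn the dynamic game into a Markov potential game (MPG).

A market designer typically knows how the state evolves, but does not know the participants' costs. We therefore fix the transition law and ask whether it works for *every* choice of potential stage games. We answer this question completely. The answer shows that the MPG property is more than is needed. What matters is whether the agents' effects on the transition law add up, and whether the influence of an action can travel around a loop that involves more than one agent.

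### Main Contributions

(i) We give a necessary and sufficient condition on the transition law for deterministic stationary equilibria to exist for all stage potential rewards (Theorem 1). The same condition characterizes finite improvement and the convergence of best responses.

(ii) We characterize the laws that give the weaker guarantee of a pure nonstationary equilibrium, and those that give the stronger guarantee of an MPG (Theorem 2).

(iii) The condition can be tested in polynomial time. When it holds, an exact NE can be computed in polynomial time, and an approximate one can be learned with polynomially many single-agent learning phases (Theorems 3 and 5). We also determine when distributed value iteration converges for all discount factors (Theorem 4).

(iv) For every simultaneous-move law, two explicit quantities bound the unavoidable equilibrium error linearly from above and from below (Theorem 6).

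All proofs are in the supplementary material at the end.

## II. Related Work

Potential functions were applied to stochastic games in [3], and state based potential games were developed in [5]. SER-SIT games go back to [4]. MPGs and gradient methods for them are studied in [6], [7]. Further sufficient conditions appear in [1] and, recently, in [8], [9]. The approach of [10] measures how far a game is from being an MPG. Decentralized Q-learning is analyzed in [20] under the assumption of weak acyclicity. These works assume the structure they need or give sufficient conditions for it. We know of no earlier characterization of the transition laws that suffice.

The closest negative results are individual examples. In [6, Example 1], constant stage games and a parity transition rule leave no deterministic NE. A two-state turn-based game with no deterministic stationary NE is given in [12]. Our necessity proof extends these two examples and adds a third obstruction. The sufficiency proof then shows that there are no others. Additive transitions were studied in [11].

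Asking which structures guarantee an equilibrium for all payoffs follows work on positional game forms [13], congestion networks [14] and cost sharing rules [15]. Our eigenvalue condition resembles the fixed modes of decentralized control [16]. We borrow three tools: the classical link between principal minors and cycles (see [17]), reward shaping [18], and random thresholds from replicable learning [19].

## III. Preliminaries

An *environment* consists of $N$ agents, a set $\mathcal S$ of $n$ states, finite action sets $\mathcal A_i(s)$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. We write $P(s,a)$ for the row vector of transition probabilities under $a\in\mathcal A(s)=\prod_i\mathcal A_i(s)$. Put $H=1/(1-\gamma)$ and $m=\sum_s|\mathcal A(s)|$.

A state is *shared* if at least two agents have more than one action there. It is *owned* by agent $i$ if only $i$ does, and $\mathcal S_i$ is the set of such states. The remaining states are *passive*. In the model of [1], every state is shared.

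**Definition 1.** *Rewards are **stage potential** if $r_i(s,a)=\phi(s,a)+u_i(s,a_{-i})$ for some functions $\phi$ and $u_1,\dots,u_N$.*

Policies are deterministic and stationary unless stated otherwise. A joint policy $\pi$ has transition matrix $P^\pi$ and reward vectors $r_i^\pi$, and we set
$$G^\pi=(I-\gamma P^\pi)^{-1},\qquad V_i^\pi=G^\pi r_i^\pi,\qquad D(\pi)=\det(I-\gamma P^\pi)>0 .$$
The *gap* of $\pi$ is the maximum of $V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)$ over $i$, $s$ and $\pi_i'$. The policy is an $\epsilon$-NE if its gap is at most $\epsilon$, and an NE if its gap is zero. Randomized or history-dependent deviations gain no more. We use this and other standard facts about Markov decision processes (MDPs) from [22].

A *switch* changes one agent's action at one state. If agent $i$ changes $\pi(s)$ to the joint action $a$, the *gain* is $r_i(s,a)+\gamma P(s,a)V_i^\pi-V_i^\pi(s)$. In an *improvement path*, each step makes one or more switches of positive gain, at distinct states.

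**Definition 2.** *Let $\epsilon^*$ be the supremum, over stage potential rewards with $|r_i|\le1$, of the smallest gap of a policy. The environment is **solvable** if $\epsilon^*=0$, that is, if every stage potential reward admits a deterministic stationary NE.*

A *square* at $s$ consists of four joint actions $00,10,01,11$, obtained by giving two agents two actions each and fixing the others. The *mixed difference* of a function $f$ on it is $f(00)-f(10)-f(01)+f(11)$. Let $\nu$ be the largest $\ell_1$ norm of a mixed difference of $P(s,\cdot)$, over all states and squares. The kernel is *additive* if $\nu=0$. Equivalently, $P(s,a)=\sum_iP_i(s,a_i)$ for some real vectors $P_i(s,a_i)$.

## IV. Solvable Environments

### A. Necessary and sufficient conditions

Fix any *reference policy* $\sigma$, and define row vectors
$$K(s,a)=\gamma\,\big(P(s,a)-P(s,\sigma(s))\big)\,G^\sigma. \tag{1}$$
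The entry $K(s,a;t)$ is the change in the discounted number of visits to $t$ caused by playing $a$ once at $s$ and following $\sigma$ afterwards.

**Definition 3.** *The **influence graph** has an edge $s\to t$ if $K(s,a;t)\ne0$ for some $a$. A directed cycle, possibly a loop, is **contested** unless all its states are owned by the same agent.*

This graph can be much sparser than the transition graph. When transitions ignore the actions, it has no edges at all.

**Theorem 1.** *For every environment and every reference policy, the following are equivalent.*

*(a) The environment is solvable.*

*(b) For every stage potential reward, every improvement path is finite.*

*(c) For every stage potential reward and initial policy, round-robin best response reaches an NE within $m$ rounds. Here an agent keeps its current action wherever that action is optimal.*

*(d) The kernel is additive, and $D(\pi)=\prod_i f_i(\pi|_{\mathcal S_i})$ for some functions $f_1,\dots,f_N$.*

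*(e) The kernel is additive, and the influence graph has no contested cycle.*

Three familiar arguments produce pure equilibria: maximizing a stage potential, solving a one-agent MDP, and backward induction. By (e), every solvable environment is handled by a combination of these three, with the induction run along the influence graph.

Two special cases follow at once from (d).

**Corollary 1.** *Suppose every state is shared. The environment is solvable if and only if $P$ is additive and $\det(I-\gamma P^\pi)$ does not depend on $\pi$. It is solvable for every $\gamma$ if and only if $P$ is additive and all the matrices $P^\pi$ have the same eigenvalues, counted with multiplicity.*

**Corollary 2.** *Suppose no state is shared. A deterministic stationary NE exists for all rewards if and only if $\det(I-\gamma P^\pi)=\prod_i f_i(\pi_i)$ for some functions $f_i$.*

In Corollary 2, additivity and the stage potential property hold automatically. The next result places solvability between two other guarantees. Recall that a game is an MPG if some function $\Lambda^\pi(s)$ changes by the same amount as $V_i^\pi(s)$ whenever an agent $i$ alone changes its policy.

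**Theorem 2.** *(i) Every stage potential reward admits a subgame perfect equilibrium in pure history-dependent strategies if and only if $P$ is additive. In that case, strategies depending only on time and state suffice.*

*(ii) Suppose every state is shared. Every stage potential reward gives an MPG if and only if $P$ does not depend on the actions.*

The sufficiency parts are not new. In (i) it is ordinary backward induction, and in (ii) it is [1, Proposition 2] and [6, Proposition 3.2].

### B. Examples

*Demand response with a daily reset:* Let the state consist of the hour, an exogenous Markov weather variable, and the amount of deferred load. Curtailment may affect deferred load through any additive kernel, but deferred load is cleared at midnight. A change of action then leaves the law of the state unchanged from midnight onwards. Every edge of the influence graph therefore leads to a later hour, and the environment is solvable for every $\gamma$, however strong the rebound. By Theorem 2(ii), the resulting games need not be MPGs.

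*Demand response without a reset:* In the marketplace of [1], the law of the next state depends on the joint action and not on the current state. Take $\sigma$ constant. Then $K(s,a;t)$ does not depend on $s$, so any edge $s\to t$ gives a loop at $t$. This environment is not solvable for any $\gamma$.

*SER-SIT games:* Let $r_i=r_i^0(s)+r_i^1(a)$, where $r^1$ is a potential game, and let $P(s,a)=P(a)$ be additive. Split each period into two steps, each discounted by $\sqrt\gamma$. At a single shared state the agents receive $r^1(a)$. Play then moves to a passive state $s'\sim P(a)$, pays $\sqrt\gamma\,r^0(s')$, and returns. The shared state is visited at every second step regardless of the actions, so it has no loop, and Theorem 1 applies.

The policies of this split game are the state independent policies of the original game. The MPG property asserted for SER-SIT games in [1, Proposition 1] needs this restriction. To see why, take the pollution tax model of [1] with $g_1=g_2=g>0$, started in the clean state. Let firm 1 play either always clean or always dirty. Let firm 2 play either always clean, or dirty exactly when the state is polluted. The four values of $V_1-V_2$ are $0,0,gH,g$. Their mixed difference is nonzero, which is impossible in an MPG.

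## V. Computation of NE in Solvable Environments

### A. Centralized Computation

**Theorem 3.** *For rational data given as tables, solvability can be decided in polynomial time. In a solvable environment, an exact deterministic NE for any stage potential reward can be computed in polynomial time.*

### B. Decentralized Computation

Theorem 1(c) covers asynchronous best responses. The cheaper method below is the distributed better response algorithm of [1], with a tolerance added to prevent switching on ties.

**Algorithm 1** Distributed Better Response

- **Input:** $\eta>0$, any policy $\pi$, and any vectors $V_1,\dots,V_N$.
- **Repeat**, taking the agents $i$ in round-robin order:
  1. At each state, agent $i$ moves to an action maximizing $r_i(s,a)+\gamma P(s,a)V_i$ given the others' actions, provided this raises that quantity by more than $\eta$.
  2. Every agent $j$ sets $V_j\leftarrow r_j^\pi+\gamma P^\pi V_j$.

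**Theorem 4.** *For given action sets and kernel, the set of discount factors at which the environment is solvable is either finite or all of $(0,1)$. In the second case, for every stage potential reward and every input, Algorithm 1 changes the policy finitely often and ends at an $\eta H$-NE. In an unsolvable environment, there is a stage potential reward for which it never settles once $\eta$ is small enough.*

## VI. Learning in Solvable Environments

Suppose that each agent has a single-agent learning routine. While the others hold their policies fixed, the routine estimates the agent's optimal Q-function to a requested sup-norm accuracy and confidence. The Q-learning routine used in [1] is one example, under the exploration assumptions of [21]. The *deficit* of an action is the largest Q-value at that state minus the Q-value of that action.

**Algorithm 2** Asynchronous Learning with Random Tolerances

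- **Input:** $\epsilon>0$, $\delta\in(0,1)$, and any policy.
- Each agent $i$ draws, once and independently for each state $s$, a tolerance $\eta_{i,s}$ uniformly from $[0,\epsilon/H]$.
- **For** $m$ rounds, and for each agent $i$ in turn:
  1. Estimate the optimal Q-function to accuracy $e=\delta\epsilon/(8HNm^2)$, with failure probability at most $\delta/(2Nm)$.
  2. At each state $s$, keep the current action if its estimated deficit is at most $\eta_{i,s}$. Otherwise take the first action with that property.

**Theorem 5.** *In a solvable environment with stage potential rewards, Algorithm 2 returns a deterministic $\epsilon$-NE with probability at least $1-\delta$.*

The agents need not know the kernel, the influence graph, or one another's rewards. Unlike [1, Theorem 5], the guarantee involves no minimum separation between Q-values.

## VII. Approximate Equilibria for Arbitrary Kernels

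Kernels estimated from data will rarely satisfy Theorem 1 exactly. Let $k(s,t)$ be the largest value of $|K(s,a;t)|$ over joint actions $a$ that differ from $\sigma(s)$ in one agent's action. Define the *feedback strength*
$$\kappa=\max_{\text{cycles}}\ \min_{(s,t)\text{ on the cycle}}k(s,t),$$
where the maximum is over all cycles on $\mathcal S$, including loops. Both $\kappa$ and $\nu$ can be computed in polynomial time.

**Theorem 6.** *Suppose every state is shared. For every kernel and reference policy,*
$$c_\gamma\left(\nu+\frac{\kappa}{n^6}\right)\ \le\ \epsilon^*\ \le\ 8H^2\left(N^2H\nu+Nn\kappa\right),$$
*where $c_\gamma>0$ depends only on $\gamma$.*

A long cycle enters the determinant through the product of its weights, which may be exponentially small. Theorem 6 shows that the equilibrium error is governed instead by the weakest edge of the cycle. The reason is that agents amplify signals: a small change in one agent's incentives can change an action that matters greatly to another. We do not claim that the powers of $n$ are optimal.

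## VIII. A Numerical Example

Nonexistence already occurs with ordinary Cournot rewards. Two DR providers choose $a_i\in\{0,1\}$, and $\gamma=1/2$. The next state is *scarce* with probability $(a_1+a_2)/2$ and *normal* otherwise. The price is $p(s)-2(a_1+a_2)$, with $p=15$ in the scarce state and $p=0$ in the normal state. The curtailment costs are $26$ and $12$. Provider 1 also owns a generator that earns $48$ in the scarce state.

In any NE, the two providers' values lie in $[0,96]$ and $[0,2]$. Curtailing in the normal state costs them at least $28$ and $14$, and raises their discounted continuation values by at most $24$ and $1/2$. Hence neither curtails there. The values at the scarce state are then as follows.

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $48,\ 0$ | $64,\ 4/3$ |
| $a_1=1$ | $140/3,\ 0$ | $66,\ -2$ |

Best responses follow the cycle $00\to01\to11\to10\to00$, and there is no deterministic stationary NE.

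## IX. Conclusion

We characterized the transition laws under which potential stage games always yield deterministic stationary equilibria and convergent best responses. Individual rewards, such as identical interests, may still behave well under other laws. A designer who wants the guarantee for all stage potential rewards must make the transitions additive and remove every contested cycle of influence. Clearing the controllable part of the state at fixed times is one way to remove those cycles.

## Supplementary Material

### A. A change of variables

Unmarked norms are sup norms or the matrix norms they induce. If a switch of gain $g$ by agent $i$ at $s$ leads from $\pi$ to $\pi'$, then
$$V_i^{\pi'}(s)-V_i^\pi(s)=G^{\pi'}(s,s)\,g,\qquad 1\le G^{\pi'}(s,s)\le H.$$
So the reverse switch has a gain of the opposite sign, and the gap is at least every gain. Conversely, if all gains are at most $\eta\ge0$, the gap is at most $\eta H$.

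Let $K^\pi$ be the matrix with rows $K(s,\pi(s))$. By (1),
$$I-\gamma P^\pi=(I-K^\pi)(I-\gamma P^\sigma),\qquad D(\pi)=D(\sigma)\det(I-K^\pi). \tag{2}$$
From (1) and (2) we also get
$$\|K(s,a)\|_1\le2H,\qquad\|(I-K^\pi)^{-1}\|\le2H. \tag{3}$$

Put $q_i(s,a;x)=r_i(s,a)+K(s,a)x$. If $x=(I-\gamma P^\sigma)V$, then
$$r_i(s,a)+\gamma P(s,a)V=q_i(s,a;x)+\gamma P(s,\sigma(s))V,$$
and the last term does not depend on $a$. Hence $x_i^\pi=(I-\gamma P^\sigma)V_i^\pi$ is the unique solution of
$$x(s)=q_i(s,\pi(s);x)\quad\text{for all }s, \tag{4}$$
and gains are differences of values of $q_i(s,\cdot\,;x_i^\pi)$.

Write $K_i(s,a_i)=K(s,(a_i,\sigma_{-i}(s)))$. If $P$ is additive, then $K=\sum_iK_i$. In that case, for any vectors $x_1,\dots,x_N$, the game with payoffs $q_i(s,\cdot\,;x_i)$ has the exact potential
$$\phi(s,a)+\sum_iK_i(s,a_i)\,x_i . \tag{5}$$

Call a set of states *closed* if no edge of the influence graph leaves it.

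**Lemma 1.** *Let $W$ be closed. Then $x_i^\pi|_W$ and all gains at states of $W$ depend only on $\pi|_W$. If $\pi_i$ is a best response, then $x_i^\pi|_W$ depends only on $\pi_{-i}|_W$.*

*Proof.* The equations (4) for $s\in W$ involve only $x|_W$. Their matrix is invertible, by (2) applied to the policy that equals $\pi$ on $W$ and $\sigma$ elsewhere. This proves the first claim.

For the second, consider agent $i$'s MDP in which all actions outside $W$ are fixed at $\sigma$ and the others follow $\pi_{-i}$ on $W$. By the first claim, $\pi_i|_W$ has no switch of positive gain in this MDP, so it is optimal there. The optimal value is unique and determines $x_i^\pi|_W$. ∎

### B. Sufficiency, and proofs of Theorems 3 and 5

Assume (e). Order the strongly connected components so that edges between components lead to earlier ones. For a component $C$, let $W$ denote the union of the earlier components. Both $W$ and $C\cup W$ are closed. Every edge inside $C$ lies on a cycle, so there are two cases:

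- $C$ is *simple*: it is a single state without a loop.
- $C$ is *owned*: it contains a cycle and lies in one set $\mathcal S_i$.

*Proof of (e)⇒(b).* Suppose an improvement path is infinite. Let $C$ be the first component with infinitely many switches. Eventually the policy on $W$ is constant, and then so is each $x_i^\pi|_W$.

If $C=\{s\}$ is simple, the payoffs $q_i(s,\cdot\,;x_i^\pi)$ are then fixed. Each switch at $s$ strictly raises the potential (5), so there are only finitely many.

If $C\subseteq\mathcal S_i$ is owned, consider agent $i$'s MDP with the actions on $W$ fixed at their final values and those outside $C\cup W$ fixed at $\sigma$. By Lemma 1, the gains on $C$ equal the gains in this MDP. Each change on $C$ is therefore a strict policy improvement in a fixed MDP, and again there are only finitely many. ∎

*Proof of (e)⇒(c).* We prove a more general statement. Fix tolerances $\eta_{i,s}\ge0$. In its turn, agent $i$ computes its true deficits. At each $s$ it keeps its action if the deficit is at most $\eta_{i,s}$, and otherwise moves to an action whose deficit is at most $\eta_{i,s}$. We claim that nothing changes after round $m$.

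Suppose the policy on $W$ has stopped changing. If $C=\{s\}$ is simple, Lemma 1 shows that deficits at $s$ are computed in a fixed game with payoffs $q_i(s,\cdot\,;x_i)$, where $x_i|_W$ comes from agent $i$'s best response. Every change strictly raises (5). After a round with no change at $s$, there is never another change there. So $C$ settles within $|\mathcal A(s)|$ further rounds.

If $C$ is owned, apply Lemma 1 to $C\cup W$. The owner's deficits on $C$ are fixed, so $C$ settles in one further round.

Adding over components proves the claim. The final policy has all deficits within the tolerances, so its gap is at most $H\max_{i,s}\eta_{i,s}$. Zero tolerances give (c). ∎

The next two proofs use the full equivalence of Theorem 1, which is completed in Section C.

*Proof of Theorem 3.* Testing (e) requires checking additivity, inverting one matrix and finding strongly connected components. To compute an NE, start from $\sigma$ and process the components in order. At a simple component, maximize (5) with the current vectors $x_i^\pi$. At an owned component, solve the owner's MDP by linear programming, with all other states held at the current policy. By Lemma 1, later steps do not alter the gains at earlier components. Each step works with a policy of the original game, so all numbers have polynomial size. ∎

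*Proof of Theorem 5.* Consider the *exact run*, which uses the same tolerances and the true Q-functions. By the proof of (e)⇒(c), it ends at an $\epsilon$-NE.

By Lemma 1, the course of the exact run on a closed set depends only on the tolerances in that set. Fix a turn of agent $i$ and a state $s\in C$. The deficits at $s$ belong to a list of $|\mathcal A(s)|$ numbers, one for each joint action, determined by the current policy on $W$. This list is independent of $\eta_{i,s}$.

The probability that $\eta_{i,s}$ lies within $2e$ of the list is thus at most $4eH|\mathcal A(s)|/\epsilon$. Summing over all states and $Nm$ turns gives $\delta/2$. The probability that some estimate fails is also at most $\delta/2$. Outside these events, estimated deficits are within $2e$ of the true ones, and by induction the algorithm makes the same choices as the exact run. ∎

### C. Necessity

A *restriction* of the environment replaces each action set by a nonempty subset of *allowed* actions.

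**Lemma 2.** *Suppose a restriction has stage potential rewards bounded by $R$ under which every policy has gap at least $\epsilon_0>0$. Then the original environment has $\epsilon^*\ge\epsilon_0/(5RH)$.*

*Proof.* Let $\rho$ map each agent's actions to allowed ones, fixing the allowed actions. Give agent $i$ the reward $r_i(s,\rho(a))$, less a penalty of $4RH$ if $a_i$ is not allowed. The function $\phi(s,\rho(a))$ minus the sum of all penalties is a stage potential.

An agent can secure $-RH$ by using only allowed actions. At a state where it uses another action, its value is at most $-3RH$. Such a policy has gap at least $2RH\ge\epsilon_0$. All other policies have gap at least $\epsilon_0$ by assumption. Finally, divide the rewards by $5RH$. ∎

We use the fact that a $2\times2$ game is a potential game exactly when the difference of the two payoffs has mixed difference zero [2]. On a square, put $\chi(\alpha\beta)=(-1)^{\alpha+\beta}$.

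**Lemma 3.** *The following hold for every reference policy $\sigma$.*

*(i) $\epsilon^*\ge\gamma\nu/(30H)$.*

*(ii) If $s$ is shared, then $\epsilon^*\ge k(s,s)/(23H^3)$.*

*(iii) If $s\in\mathcal S_i$ and $t\in\mathcal S_j$ with $i\ne j$, and $K(s,a;t)K(t,b;s)\ne0$ for some $a,b$, then $\epsilon^*>0$.*

*Proof.* (i) Assume $\nu>0$. Allow only a square attaining $\nu$, say at $s$ for agents $i,j$, and one joint action at every other state. Choose $\psi\in\{\pm1\}^{\mathcal S}$ so that $P(s,\cdot)\psi$ has mixed difference $\nu$. Set
$$r_i(t,a)=-r_j(t,a)=\psi(t)-\gamma P(t,a)\psi+\mathbf 1_{\{t=s\}}\tfrac{\gamma\nu}{4}\chi(a).$$
Other agents receive zero. At $s$ the mixed difference of $r_i$ is zero, so the rewards are stage potential. They are bounded by $3$.

The $\psi$ terms telescope. Starting from $s$, agent $i$ receives
$$\psi(s)+\tfrac{\gamma\nu}{4}\,\mathbb E\sum_{l\ge0}\gamma^l\mathbf 1_{\{s_l=s\}}\chi(a_l), \tag{6}$$
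and agent $j$ receives the negative of this. The agent disadvantaged by the sign of $\chi(\pi(s))$ gains at least $\gamma\nu/2$ by reversing its action. Apply Lemma 2.

(ii) Assume $k=k(s,s)>0$. Allow a square at $s$ with $00=\sigma(s)$ and $|K(s,10;s)|=k$, and allow only $\sigma$ elsewhere. Let agent $i$ choose $\alpha$ and agent $j$ choose $\beta$.

Put $d(a)=1-K(s,a;s)$. If $\pi$ plays $a$ at $s$, then by (2) and Cramer's rule,
$$d(a)=\frac{D(\pi)}{D(\sigma)}=\frac{G^\sigma(s,s)}{G^\pi(s,s)}\in[1/H,H].$$
Let all rewards be zero except
$$r_i(s,a)=d(a)\big(\chi(a)+\lambda\mathbf 1_{\{\beta=0\}}\big),\qquad r_j(s,a)=-d(a)\chi(a).$$
The mixed difference of $r_i-r_j$ is $2\sum_ad(a)+\lambda K(s,10;s)$. It vanishes for some $\lambda$ with $|\lambda|\le8H/k$. Since $k\le H$, the rewards are then bounded by $9H^2/k$.

By (4), both $x_i^\pi$ and $x_j^\pi$ vanish off $s$, while $x_i^\pi(s)=\chi+\lambda\mathbf 1_{\{\beta=0\}}$ and $x_j^\pi(s)=-\chi$. The values at $s$ are these numbers multiplied by $G^\sigma(s,s)\ge1$. Every policy therefore has gap at least $2$. Apply Lemma 2.

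(iii) Allow $\sigma$ everywhere, and also $a$ at $s$ and $b$ at $t$. Let $\alpha,\beta\in\{0,1\}$ indicate the use of $a$ and $b$. Give reward zero to the actions of $\sigma$. Any rewards for $a$ and $b$ are stage potential, because only one agent moves at each state.

By (4), the gain of raising $\alpha$ from $0$ to $1$ is
$$r_i(s,a)+\beta\,\frac{K(s,a;t)\,r_i(t,b)}{1-K(t,b;t)}.$$
Choose $r_i$ so that this equals $1-2\beta$. Symmetrically, choose $r_j$ so that raising $\beta$ has gain $2\alpha-1$. Each step of $00\to10\to11\to01\to00$ then has positive gain. Apply Lemma 2. ∎

*Completion of the proof of Theorem 1.* Each of (b) and (c) implies (a). It remains to show (a)⇒(d)⇒(e).

Assume (a). Lemma 3(i) gives additivity. Now take each policy in turn as the reference. By (2), a switch to $a$ at $s$ multiplies $D$ by $1-K(s,a;s)$. Lemma 3(ii) therefore shows that $D$ does not depend on actions at shared states.

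Two switches, to $a$ at $s$ and to $b$ at $t\ne s$, multiply $D$ by
$$\big(1-K(s,a;s)\big)\big(1-K(t,b;t)\big)-K(s,a;t)K(t,b;s).$$
If $s$ and $t$ have different owners, the last product vanishes by Lemma 3(iii). So the effect on $\log D$ of a switch in $\mathcal S_i$ does not depend on the actions outside $\mathcal S_i$. This gives (d).

Assume (d), and suppose that $s_1\to\dots\to s_\ell\to s_1$ is a shortest contested cycle. Label it so that $s_\ell$ and $s_1$ do not lie in a common set $\mathcal S_i$. Let $U$ be its set of states. Choose joint actions $a_s$ realizing its edges, and put $M=(K(s,a_s;t))_{s,t\in U}$. Apply (d) and (2) to the policies that use these actions on $U$, or on $U\cap\mathcal S_i$, and follow $\sigma$ elsewhere. This gives
$$\det(I-M)=\prod_i\det\big(I-M_{U\cap\mathcal S_i}\big). \tag{7}$$

Expand both sides as sums over families of disjoint cycles, where each cycle contributes minus the product of its entries. The right side consists exactly of the families with no contested cycle. By minimality, a contested cycle of $M$ must visit all of $U$.

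There is no edge $s_j\to s_h$ with $h>j+1$, since it would give a shorter cycle through the edge $s_\ell\to s_1$. Hence the only simple path from $s_1$ to $s_\ell$ is $s_1,s_2,\dots,s_\ell$, and our cycle is the only one that visits all of $U$. The two sides of (7) therefore differ by exactly one nonzero term. This contradiction proves (e). ∎

### D. Proof of Theorem 2

(i) Suppose $P$ is additive. By (5), each stage game with arbitrary continuation values has a pure equilibrium. Backward induction gives a pure Markov perfect equilibrium for every finite horizon. By a diagonal argument, a subsequence of these is eventually constant at each time and state. Discounting makes the limit subgame perfect.

Suppose $\nu>0$. Take the rewards of Lemma 3(i), extended as in Lemma 2. In a subgame perfect equilibrium, the penalties rule out actions that are not allowed, after every history. Against pure strategies, agent $i$ can make $\chi=1$ at every visit to $s$, and agent $j$ can make $\chi=-1$. By (6), their equilibrium payoffs from $s$ must exceed $\psi(s)$ and $-\psi(s)$ respectively. This is impossible, because the payoffs sum to zero.

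(ii) If $P$ ignores the actions, the discounted sum of $u_i$ does not depend on $\pi_i$. So the discounted sum of $\phi$ is a potential.

Otherwise, choose $\sigma$ so that some switch, by agent $i$ to $a$ at $s$, has $K(s,a)\ne0$. The entries of $K(s,a)$ sum to zero, so $K(s,a;t)\ne0$ for some $t\ne s$. Take a switch at $t$, to $b$, by an agent $j\ne i$. Pay agent $i$ one unit whenever $j$ plays $b_j$ at $t$, and let all other rewards be zero. These rewards are stage potential with $\phi=0$.

Since $V_j\equiv0$, in an MPG the effect of $i$'s switch on $V_i$ could not depend on $\pi_j$. But its gain is $0$ before $j$'s switch, and $K(s,a;t)/(1-K(t,b;t))\ne0$ after it. ∎

### E. Proof of Theorem 4

Put $\Delta(s,a)=P(s,a)-P(s,\sigma(s))$. Let $\mathcal G^*$ have an edge $s\to t$ if the $t$-th entry of $\Delta(s,a)(P^\sigma)^l$ is nonzero for some $a$ and some $l\ge0$. We have
$$K(s,a)=\sum_{l\ge0}\gamma^{l+1}\Delta(s,a)(P^\sigma)^l,$$
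and each entry is a rational function of $\gamma$. So the influence graph is always a subgraph of $\mathcal G^*$, and it equals $\mathcal G^*$ for all but finitely many $\gamma$. The first claim follows from Theorem 1(e). In the second case, $P$ is additive and $\mathcal G^*$ has no contested cycle.

Order the components of $\mathcal G^*$ as in Section B. Suppose the policy on $W$ is constant from iteration $l_0$ onwards. We show that it also settles on $C$. Let $F=W$ if $C$ is simple, and $F=C\cup W$ if $C$ is owned. Define
$$L=\{v:\ \Delta(s,a)(P^\sigma)^l\,v=0\text{ for all }s\in C\cup W,\ a\in\mathcal A(s),\ l\ge0\}.$$
This subspace is invariant under $P^\sigma$ and contains every vector supported off $F$.

Let $\tilde\pi^l$ equal the algorithm's policy $\pi^l$ on $F$, and equal $\sigma$ elsewhere. Starting from $\tilde V_j^{l_0}=V_j^{l_0}$, update $\tilde V_j$ with these policies. We claim that $v^l=V_j^l-\tilde V_j^l$ lies in $L$. Indeed, if $v^l\in L$, then $v^{l+1}$ agrees with $\gamma P^\sigma v^l$ on $F$, so $v^{l+1}\in L$. Comparisons between actions on $C$ are therefore unchanged when $\tilde V_j^l$ replaces $V_j^l$.

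If $C=\{s\}$ is simple, then $\tilde\pi^l$ is constant and each $\tilde V_j^l$ converges. The limiting game at $s$ has a potential by (5). Eventually each switch raises it by more than $\eta/2$, so the switches stop.

If $C\subseteq\mathcal S_i$ is owned, put $d^l=\tilde V_i^{l+1}-\tilde V_i^l$. For $l>l_0$,
$$d^l=g^l+\gamma P^{\tilde\pi^l}d^{l-1},$$
where $g^l\ge0$, and $g^l$ has an entry above $\eta$ whenever a switch occurs in $C$. The negative part of $d^l$ thus decays geometrically. The partial sums of $d^l$ are bounded, so $\sum_lg^l$ is finite and the switches stop.

By induction on the components, the whole policy settles. Whenever the policy settles at some $\pi$, each $V_j$ converges to $V_j^\pi$, all gains are at most $\eta$, and $\pi$ is an $\eta H$-NE. In an unsolvable environment, some stage potential reward has no such policy for small $\eta$. ∎

### F. Proof of Theorem 6

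*Upper bound.* Obtain $\hat K_i$ from $K_i$ by setting to zero the entries $(s,t)$ with $k(s,t)\le\kappa$, and put $\hat K=\sum_i\hat K_i$. Changing the agents' actions one at a time expresses $K-\sum_iK_i$ as a sum of at most $N^2$ mixed differences of $K$. Hence
$$\|K(s,a)-\hat K(s,a)\|_1\le\omega:=N^2H\nu+Nn\kappa.$$
Every gap is at most $2H$, so we may assume $\omega\le1/(4H)$.

The graph of $\hat K$ is acyclic, by the definition of $\kappa$. Backward induction with (5) gives a policy $\pi$ and vectors $\hat x_i=r_i^\pi+\hat K^\pi\hat x_i$, such that each $\pi(s)$ is an equilibrium of the game $r_i(s,\cdot)+\hat K(s,\cdot)\hat x_i$. By (3), $\|\hat x_i\|\le2H(1+\omega\|\hat x_i\|)$, so $\|\hat x_i\|\le4H$.

By (4), $\pi$ is an exact NE for the rewards $r_i+(\hat K-K)\hat x_i$. These are within $4H\omega$ of $r_i$. So the gap of $\pi$ under the original rewards is at most $8H^2\omega$.

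*Lower bound.* By Lemma 3(i), it suffices to prove $\epsilon^*\ge c\,\kappa/n^6$ when $\kappa>0$. Below, $c$ denotes positive constants depending only on $\gamma$. We first turn a well-isolated cycle into a game with no approximate equilibrium, and then find such a cycle.

**Lemma 4.** *Fix any reference policy. Let $U$ be a cycle of shared states, with successor map $s\mapsto s^+$. Let $w_s>0$ for $s\in U$, and put $z_s=k(s,s^+)w_{s^+}$. Suppose that, for every $s\in U$ and every $a$ differing from $\sigma(s)$ in one agent's action,*
$$\sum_{t\in U\setminus\{s^+\}}|K(s,a;t)|\,w_t\le\frac{z_s}{10},\qquad 0<z_s\le\frac{w_s}{100}.$$
*Then $\epsilon^*\ge c\mu$, where $\mu=\min_sz_s/\max_sw_s$.*

*Proof.* If $\nu H>\mu/100$, use Lemma 3(i). Assume otherwise. Off $U$, allow only $\sigma$, with reward zero. At each $s\in U$, allow a square with $00=\sigma(s)$ and $|K(s,10;s^+)|=k(s,s^+)$. Let agent $i(s)$ choose $\alpha_s$ and agent $j(s)$ choose $\beta_s$. The vector $E_s=K(s,11)-K(s,10)-K(s,01)$ has $\ell_1$ norm at most $\nu H$, so $\sum_{t\in U}|E_s(t)|w_t\le z_s/100$.

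Fix $s_0\in U$. At $s$, pay every agent
$$\phi=z_s\big(\theta_s\alpha_s+\alpha_s\beta_s/3-\beta_s/6\big),$$
where $\theta_{s_0}=1/3$ and $\theta_s=-2/3$ for $s\ne s_0$.

In addition, pay agent $i(s)$ a bonus $\pm w_{s^+}\xi_{s^+}$ at state $s^+$. Here $\xi_{s^+}$ is one of $\alpha_{s^+},\beta_{s^+}$ that $i(s)$ does not control. Choose the sign so that $K(s,10;s^+)$ times the bonus equals $z_s\xi_{s^+}$ for $s\ne s_0$, and $-z_s\xi_{s^+}$ for $s=s_0$. These rewards are stage potential and bounded by $2\max_sw_s$.

Fix an allowed policy and an agent, and let $x$ solve (4). It vanishes off $U$. Put $X=\max_{t\in U}|x(t)|/w_t$. We have $|\phi|\le2z_s/3$, and $\sum_{t\in U}|K(s,a;t)|w_t\le2.21z_s$ on the square. So $x(s)$ differs from the agent's bonus at $s$, taken as zero if it has none, by at most $(2/3+2.21X)w_s/100$. It follows that $X\le1.03$ and that this difference is at most $0.03w_s$.

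Up to an error of at most $(0.03+1.03\cdot0.11)z_s<0.15z_s$, the advantage of action $1$ over action $0$ at $s$ is therefore:

- $z_s(\alpha_s/3-1/6)$ for agent $j(s)$;
- $z_s(\xi_{s^+}+\beta_s/3-2/3)$ for agent $i(s)$, if $s\ne s_0$;
- $z_s(-\xi_{s^+}+\beta_s/3+1/3)$ for agent $i(s)$, if $s=s_0$.

Suppose all gains are below $\min_sz_s/60$. The first line forces $\beta_s=\alpha_s$ everywhere, so $\xi_s=\alpha_s$. The second forces $\alpha_s=\alpha_{s^+}$ for $s\ne s_0$. The third forces $\alpha_{s_0}\ne\alpha_{s_0^+}$. These requirements are inconsistent around the cycle. Apply Lemma 2. ∎

Put $\tau=10^{-5}H^{-2}$. Let $B\ge1$ be sufficiently large in terms of $H$ alone.

*Step 1: choosing a cycle.* Give each pair $(s,t)$ with $k(s,t)>0$ the length $k(s,t)^{-1/6}+B$, and let $U$ be a cycle of least total length. Write $k_s=k(s,s^+)$. The total length is at most $n(\kappa^{-1/6}+B)$, and $\kappa\le2H$. Hence
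$$k_s\ge c\,\kappa/n^6\qquad(s\in U). \tag{8}$$
Let $b_t$ be the cube of the length of the cycle edge entering $t$. Thus $b_t\ge B^3$ and $b_{s^+}\ge k_s^{-1/2}$. We claim that
$$\sum_{t\in U\setminus\{s^+\}}k(s,t)\,b_t\ \le\ \min\left\{\frac{\sqrt{k_s}}{16},\ \frac8{B^3}\right\}. \tag{9}$$

List the cycle as $t_1=s^+,t_2,\dots,t_\ell=s$. Put $h_j=b_{t_j}^{1/3}$, $L_1=k_s^{-1/6}$ and $L_j=L_{j-1}+h_j$. Replacing the path from $s$ to $t_j$ by one edge cannot shorten the cycle, so $k(s,t_j)\le L_j^{-6}$. The sum in (9) is thus at most $\sum_{j\ge2}y_j^3$, where $y_j=h_j/L_j^2$.

We have $y_j\le1/(4L_1)$ and $y_j\le1/L_{j-1}-1/L_j$. Hence $\sum_{j\ge2} y_j^3\le1/(16L_1^3)=\sqrt{k_s}/16$. Also $\sum_{j\ge2}y_j\le y_2+1/L_2\le2/B$. This proves (9).

*Step 2: bounding products.* Let $a_s$ attain $k_s$, and put $M=(K(s,a_s;t))_{s,t\in U}$. Write $M=M_0+M_1$, where $M_0$ keeps only the entries $(s,s^+)$. By (9), $\|M_1\|\le8/B^6$.

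Identify a set $Z\subseteq U$ with its coordinate projection. Let $\sigma_Z$ play $a_s$ on $Z$ and follow $\sigma$ elsewhere. By (3), $\|(I-ZM)^{-1}\|\le2H$. For large $B$, it follows that $\|(I-ZM_0)^{-1}\|\le4H$.

When $Z$ omits a single state, the entries of $(I-ZM_0)^{-1}$ include the signed products of the $k_s$ along arcs ending at that state. So the product of the $k_s$ along a proper arc is at most $4H$. Along the whole cycle it is at most $8H^2$.

*Step 3: cutting the cycle into arcs.* Call an edge *light* if $k_s\le\tau$, and *heavy* otherwise. Start at the tail of a light edge if there is one, and anywhere otherwise. Walk once around the cycle. End the current arc as soon as its product is at most $\tau$, the next edge is light, or the walk is complete.

Let $U'$ be the set of endpoints. For $s\in U'$, let $s'$ be the next endpoint and let $p_s$ be the product along the arc from $s$ to $s'$. The construction gives two facts:

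- Each arc is a single light edge, or consists of heavy edges and has $p_s>\tau^2$.
- If there is more than one arc, then of any two consecutive arcs at least one has product at most $\tau$.

Set $w_{s'}=p_s^{-1/2}$ and $Z=U\setminus U'$.

*Step 4: changing the reference policy.* Use $\sigma_Z$ as the reference, and denote the resulting quantities by $K'$ and $k'$. By (2), for $s\in U'$ we have $K'(s,a)=K(s,a)(I-K^{\sigma_Z})^{-1}$.

Let $y$ be any vector supported on $U'$ with $|y(t)|\le w_t$. Put $x=(I-ZM)^{-1}y$ and $\hat x=(I-ZM_0)^{-1}y$. Then $\hat x=y$ on $U'$, and $|\hat x|\le4H/\tau$ on $Z$. For large $B$, this gives $|\hat x(t)|\le b_t$ throughout $U$. Since $x-\hat x=(I-ZM)^{-1}ZM_1\hat x$, inequality (9) yields $\|x-\hat x\|\le16H/B^3$.

For $s\in U'$ and any $a$ differing from $\sigma(s)$ in one agent's action, we obtain
$$\big|K'(s,a)y-K(s,a;s^+)\hat x(s^+)\big|\le\Big(1+\frac{16H}{B^6}\Big)\min\Big\{\frac{\sqrt{k_s}}{16},\frac8{B^3}\Big\}+\frac{16Hk_s}{B^3}\le\frac{\sqrt{p_s}}{15}.$$
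The last inequality holds for large $B$. For a light edge, use $p_s=k_s\le1$ and the first term of the minimum. For an arc of heavy edges, use $\sqrt{p_s}>\tau$ and the second term.

Moreover, $K(s,a;s^+)\hat x(s^+)=\lambda_a\,y(s')$, where $\lambda_a$ does not depend on $y$ and $|\lambda_a|\le p_s$, with equality for $a=a_s$. Maximizing over $y$ gives
$$\sum_{t\in U'}\big|K'(s,a;t)-\lambda_a\mathbf 1_{\{t=s'\}}\big|\,w_t\le\frac{\sqrt{p_s}}{15}.$$
So $z_s=k'(s,s')w_{s'}$ lies between $\frac{14}{15}\sqrt{p_s}$ and $\frac{16}{15}\sqrt{p_s}$. The cycle $U'$ satisfies the first hypothesis of Lemma 4.

*Step 5: conclusion.* Suppose there is a single arc and its product exceeds $\tau$. Then $k'(s,s)>\tau/2$, and Lemma 3(ii) gives $\epsilon^*\ge c$. This suffices, because $\kappa\le2H$.

In every other case, Steps 2 and 3 give
$$\frac{z_s}{w_s}\le\frac{16}{15}\sqrt{8H^2\tau}<\frac1{100}.$$
Lemma 4 then applies with $\mu\ge\frac{14}{15}\min_sp_s$. By Step 3 and (8),
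$$\min_{s\in U'}p_s\ \ge\ \min\Big\{\tau^2,\ \min_{s\in U}k_s\Big\}\ \ge\ c\,\kappa/n^6.$$
Hence $\epsilon^*\ge c\,\kappa/n^6$. ∎
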